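# The cost of proofs in the elementary belief function logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief functions can be axiomatized by placing Łukasiewicz logic and four probabilistic axiom schemes over the minimal epistemic logic MEL. The resulting logic is complete for finite theories in a finitely generated language. This paper determines how many instances of the probabilistic axioms its proofs need in the worst case. On a frame of $N$ interpretations, $N^{O(1)}2^N$ instances suffice for every theorem of length polynomial in $N$. We construct theorems of polynomial length that need $2^{N-o(N)}$ instances. This holds even if all reasoning inside MEL and inside Łukasiewicz logic is free, and even if the theorem is only to be proved to some positive degree. No complexity-theoretic assumption is used. The bound persists when MEL is replaced by S5, and it has a counterpart for calculi of linear inequalities without nested belief terms.

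## 1. Introduction

A belief function on a frame of $N$ elements can be handled in two ways. The numerical way assigns a mass to each of the $2^N-1$ possible focal sets and solves linear programs in these masses. The logical way starts from the few belief degrees mentioned in a problem and applies axioms to them. One may hope that a well-chosen proof avoids most focal sets. We show that, for the usual calculi, this hope fails in the worst case.

Fagin, Halpern and Megiddo (1990) axiomatized probabilities and belief functions in a language of linear inequalities; see also Halpern (2003). Hájek, Godo and Esteva (1995) treated probability as a modality over Łukasiewicz logic, and Godo, Hájek and Esteva (2003) obtained a belief function logic by applying this modality to S5 formulas. Dubois, Godo and Prade (2023) showed that the logic MEL of Banerjee and Dubois (2014) can replace S5. Their completeness proof for the resulting logic FB(MEL, Ł) instantiates the probabilistic axioms with all MEL formulas up to equivalence. There are $2^{2^N-1}$ of these.

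Validity in logics of this kind is typically coNP-complete (Fagin et al., 1990; Bílková et al., 2024). This does not tell us how many probabilistic axioms a proof needs, since the inner and outer logics are already coNP-hard. Unconditional exponential lower bounds on proofs are known for many modal and substructural calculi (Hrubeš, 2007; Jeřábek, 2009; Jalali, 2021). They rest on monotone circuit complexity, and the modal ones count distribution axioms, which will be free here. We know of no earlier superpolynomial lower bound on the number of probabilistic axioms.

Two questions arise. First, how far can the set of axioms used in the completeness proof be reduced? For theorems of polynomial length, we show that the answer lies between
$$2^{\,N-O(N\log\log N/\log N)}\qquad\text{and}\qquad 2^{\,N+O(\log N)}.$$
Second, would a richer calculus do better? We show that the lower bound survives a return to S5, further outer connectives, and all sound axioms and rules involving $o(N)$ atomic formulas each.

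Our method reads a proof as a linear program. It then follows Yannakakis (1991) in extracting a non-negative matrix factorization from this program. Fiorini et al. (2015) obtained exponential bounds for the correlation polytope in this way, and Kaibel and Weltge (2015) improved them to $1.5^N$. Braun et al. (2015) treated approximate programs, and Oliveira and Pudlák (2019) related linear programs to interpolation in proof systems. Two further ingredients are needed here. One is a single short formula whose proofs must account for exponentially many inequalities. The other is a factorization bound with the optimal base 2.

The paper is organized as follows. Sections 2 and 3 recall the logic and our tools. Section 4 defines the cost of a proof and gives the upper bound. Section 5 studies a family of inequalities between belief degrees. Section 6 encodes this family in one formula and proves the lower bound. Section 7 considers other calculi.

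## 2. Background I: the logic FB(MEL, Ł)

Consider a propositional language with $v$ variables. Let $\Omega$ be its set of $N=2^v$ interpretations, and let $\sigma_w$ be the conjunction of literals whose only model is $w$. Logarithms are in base 2.

*MEL formulas* $\Phi,\Psi,\dots$ are Boolean combinations of formulas $\Box\varphi$ with $\varphi$ propositional, and $\Diamond\varphi$ abbreviates $\neg\Box\neg\varphi$. They are evaluated on non-empty sets $E\subseteq\Omega$, where $E\models\Box\varphi$ if all members of $E$ satisfy $\varphi$. The theorems of MEL are exactly the formulas true in every such $E$. Every family of such sets is the family of models of some MEL formula.

*P-formulas* are built from *atoms* $P\Phi$ with the Łukasiewicz connectives. Their truth functions are
$$x\to_L y=\min(1,1-x+y),\qquad \neg_Lx=1-x,\qquad (x\equiv y)=1-|x-y|,$$
$$x\oplus y=\min(1,x+y),\qquad x\,\&\,y=\max(0,x+y-1),\qquad x\ominus y=\max(0,x-y),$$
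together with $\wedge=\min$ and $\vee=\max$. We write $k\cdot\mathcal A$ and $\mathcal A^k$ for the $k$-fold $\oplus$ and the $k$-fold $\&$ of $\mathcal A$. These abbreviations are expanded when length is measured. A *B-formula* is a P-formula whose atoms all have the form $B\varphi:=P\Box\varphi$.

A *valuation* $e$ gives each atom an arbitrary value in $[0,1]$. It *satisfies* the formulas to which it gives the value 1. A *mass assignment* is a probability distribution $m$ on the non-empty subsets of $\Omega$. It determines the valuation
$$e_m(P\Phi)=\sum_{E\models\Phi}m(E),$$
and $e_m(B\varphi)$ is the degree of belief in $\varphi$. A formula is *valid* if every $e_m$ satisfies it.

The logic FB(MEL, Ł) has the axioms and rules of MEL and of Łukasiewicz logic Ł, and the following *probabilistic axioms*:

- (FP0) $P\Phi$, for each theorem $\Phi$ of MEL;
- (FP1) $P(\Phi\to\Psi)\to_L(P\Phi\to_LP\Psi)$;
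- (FP2) $P\neg\Phi\equiv\neg_LP\Phi$;
- (FP3) $P(\Phi\vee\Psi)\equiv\big((P\Phi\to_LP(\Phi\wedge\Psi))\to_LP\Psi\big)$.

The logic FB(MEL, RPL) replaces Ł by Rational Pavelka logic, which has a constant $\overline r$ for each rational $r\in[0,1]$. Both Ł and RPL are sound and complete, with respect to valuations, for deductions from finite theories (Hájek, 1998). The two belief function logics have the same property with respect to mass assignments (Dubois et al., 2023).

## 3. Background II: linear inequalities and entropy

We use the affine form of Farkas' lemma (Schrijver, 1986). Suppose that a finite system of affine inequalities $h_r\ge0$ and equations $g_i=0$ has a solution, and that an affine function $f$ is non-negative on all its solutions. Then
$$f=\alpha_0+\sum_r\alpha_rh_r+\sum_i\beta_ig_i \tag{1}$$
for some reals $\alpha_0,\alpha_r\ge0$ and $\beta_i$.

Shannon entropy is denoted by $H$. We use the chain rule, the fact that conditioning does not increase entropy, and the following form of Fano's inequality. Let $X$ range over a set of size $s$, and let $S(W)$ be a non-empty subset determined by a random variable $W$. Then
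$$H(X\mid W)\le 1+\mathbb E\log|S(W)|+\Pr\big(X\notin S(W)\big)\log s. \tag{2}$$
This follows by first revealing whether $X\in S(W)$.

## 4. Probabilistic axioms and the cost of a proof

**Definition 4.1.** The *cost* of a proof is the number of distinct instances of (FP0)–(FP3) that it uses.

Thus nothing is charged for showing that $\Phi$ is a theorem of MEL, for reasoning in the outer logic, or for the length of formulas. A lower bound on cost is also a lower bound on the number of lines.

### 4.1 An upper bound

**Lemma 4.2.** For any $a\ge1$ atoms $P\Phi_1,\dots,P\Phi_a$, there is a set of $O(a\,2^{\min(a,N)})$ probabilistic axioms such that every valuation satisfying them agrees with some $e_m$ on these atoms.

*Proof.* Each of the following conditions on $e$ can be enforced by a bounded number of axioms.

1. $e(P\Phi)\le e(P\Psi)$ when MEL proves $\Phi\to\Psi$. Use (FP0) and (FP1).
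2. $e(P\Phi)=0$ when $\Phi$ has no model. Use (FP0) and (FP2).
3. $e(P(\Phi\vee\Psi))=e(P\Phi)+e(P\Psi)$ when $\Phi\wedge\Psi$ has no model. Item 2 and (FP3) give the sum truncated at 1. Item 1 for $\Phi\to\neg\Psi$, together with (FP2), shows that the sum is at most 1.

Let $\Theta_1,\dots,\Theta_t$ be those conjunctions $\pm\Phi_1\wedge\dots\wedge\pm\Phi_a$ that have a model. They are pairwise incompatible, so $t\le2^{\min(a,N)}$. Each $\Phi\in\{\top,\Phi_1,\dots,\Phi_a\}$ is equivalent to the disjunction of the $\Theta_i$ that imply it. Hence $O(t)$ axioms force $e(P\Phi)$ to be the sum of the corresponding $e(P\Theta_i)$. Add the axiom $P\top$. The required $m$ puts mass $e(P\Theta_i)$ on one model of each $\Theta_i$. ∎

Completeness of Ł and RPL for finite theories now gives the upper bound.

**Proposition 4.3.** In FB(MEL, Ł) and FB(MEL, RPL), every valid formula with $a$ atoms has a proof of cost $O(a\,2^{\min(a,N)})$.

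**Remark 1.** Dubois et al. (2023) specialize their logic to probabilities by adding the scheme $B(\varphi\vee\psi)\equiv B\varphi\oplus(B\psi\ominus B(\varphi\wedge\psi))$. They specialize it to necessity measures by adding $B(\varphi\wedge\psi)\equiv B\varphi\wedge B\psi$. Arguing as above, $O(N)$ instances of the old and new schemes force, respectively,
$$e(B\varphi)=\sum_{w\models\varphi}e(B\sigma_w)\qquad\text{or}\qquad e(B\varphi)=\min_{w\not\models\varphi}e(B\neg\sigma_w).$$
Apply this to $B\top$, to $B\bot$ and to the $a$ atoms of a B-formula. Then $e$ agrees on these atoms with a probability or a necessity measure. So in both specializations, $O(aN)$ instances suffice for every valid B-formula.

### 4.2 From axioms to linear constraints

A *valid constraint* is an inequality $h\ge0$ that holds for every $e_m$, where $h$ is a real affine function of finitely many atoms. An equation counts as two constraints. A *solution* of a set of constraints is an assignment of real numbers to the atoms that satisfies them. The solutions of a set of valid constraints form a convex set containing every $e_m$.

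**Lemma 4.4.** For every finite set $\Delta$ of probabilistic axioms, there are at most $11|\Delta|$ valid constraints whose solutions take values in $[0,1]$ on the atoms of $\Delta$ and satisfy $\Delta$.

*Proof.* For an instance of (FP0), (FP1) or (FP2), take respectively
$$P\Phi=1,\qquad P(\Phi\to\Psi)+P\Phi\le1+P\Psi,\qquad P\neg\Phi+P\Phi=1.$$
For (FP3), take
$$P(\Phi\vee\Psi)+P(\Phi\wedge\Psi)=P\Phi+P\Psi\quad\text{and}\quad P(\Phi\wedge\Psi)\le P\Phi.$$
Add the bounds 0 and 1 for the at most four atoms of each instance. These constraints are valid, and they give the instance the value 1. ∎

## 5. Bonferroni inequalities between belief degrees

### 5.1 Traces of focal sets

For disjoint $A,D\subseteq\Omega$, we define a B-formula $\langle A,D\rangle$ by induction on $A$:
$$\langle\emptyset,D\rangle=B\bigwedge_{w\in D}\neg\sigma_w,\qquad 
\langle A,D\rangle=\langle A\setminus\{w\},D\rangle\ominus\langle A\setminus\{w\},D\cup\{w\}\rangle .$$
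In the second clause, $w$ is the last element of $A$ in a fixed order. The formula has $2^{|A|}$ occurrences of atoms.

Let $\langle A,D\rangle^\circ$ be the linear form obtained by reading $\ominus$ as ordinary subtraction. By induction, under $e_m$ both the formula and the linear form have the value
$$\sum\{m(E): A\subseteq E,\ E\cap D=\emptyset\}.$$

From now on let $v\ge6$ and $n=\lfloor(N-4v-1)/v\rfloor$. Choose in $\Omega$, pairwise disjoint, a singleton $\{w_0\}$, a set $\Lambda$ of size $4v$, and *blocks* $\Omega_1,\dots,\Omega_n$ of size $v$. Put
$$I=\{(j,c):1\le j\le n,\ c\subseteq\Omega_j\}.$$
Let $J$ be the set of unordered pairs $\iota\kappa$ of members of $I$ that belong to different blocks.

We have $|I|+|J|\le N^4-2$, and $\Lambda$ has $N^4$ subsets. So we can choose distinct non-empty *labels* $\lambda_\xi\subseteq\Lambda$ for all $\xi\in I\cup J\cup\{*\}$. Write $E_\xi=\{w_0\}\cup\lambda_\xi$.

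We shall use the following formulas of the form $\langle A,D\rangle$.

| Formula | Its value is the total mass of the sets $E$ such that |
|---|---|
| $Z$ | $E\cap\Lambda=\emptyset$ |
| $Y_\iota$, for $\iota=(j,c)\in I$ | $E\cap\Lambda=\emptyset$ and $E\cap\Omega_j=c$ |
| $Y_{\iota\kappa}$, for $\iota\kappa\in J$ | the conditions for $Y_\iota$ and $Y_\kappa$ both hold |
| $L_\xi$, for $\xi\in I\cup J$ | $E\cap\Lambda=\lambda_\xi$ |

In each case $|A\cup D|\le6v$, so these formulas have length $N^{O(1)}$.

Let $T=(T_1,\dots,T_n)$, where each $T_j$ is a family of subsets of $\Omega_j$. Put $I_T=\{(j,c)\in I:c\notin T_j\}$, and let $J_T$ consist of the pairs in $J$ with both members in $I_T$. Every subset of $I$ has the form $I_T$. Define
$$f_T=Z^\circ-\sum_{\iota\in I_T}Y^\circ_\iota+\sum_{\iota\kappa\in J_T}Y^\circ_{\iota\kappa}.$$

A focal set that meets $\Lambda$ contributes nothing to $f_T(e_m)$. Suppose that $E$ avoids $\Lambda$ and that $E\cap\Omega_j\notin T_j$ for exactly $k$ indices $j$. Then $E$ contributes its mass multiplied by
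$$1-k+\binom k2=\frac{(k-1)(k-2)}2\ \ge\ 0. \tag{3}$$
Hence $f_T\ge0$ is a valid constraint. It is an instance of the second Bonferroni inequality.

### 5.2 A bound on non-negative factorizations

The number (3) equals 1 when $k=0$ and vanishes when $k=1$. This is the pattern of the unique disjointness problem, here in the lopsided block form studied by Pătraşcu (2011). The conditioning in the next proof comes from the literature on disjointness (Razborov, 1992; Bar-Yossef et al., 2004). The use of entropy to bound factorizations follows Braverman and Moitra (2013) and Braun and Pokutta (2016). We need an estimate that loses only $o(b)$ bits on each block of $b$ bits, so we give the argument in full.

**Lemma 5.1.** Let $C$ be a set of size $q=2^b$, where $b\ge1$ is an integer. For $T\in(2^C)^n$ and $x\in C^n$, let $k(T,x)$ be the number of indices $j$ with $x_j\notin T_j$. Let
$$G(T,x)=\sum_{r=1}^s\alpha_r(T)\gamma_r(x),\qquad \alpha_r,\gamma_r\ge0.$$
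If $G=1$ whenever $k=0$, and $G\le q^{-3}$ whenever $k=1$, then
$$s\ge\Big(\frac{q}{8b}\Big)^n.$$

*Proof.* There are $M=(q2^{q-1})^n$ pairs $(T,x)$ with $k=0$. For each $j$, there are also exactly $M$ pairs in which $x_i\notin T_i$ holds for $i=j$ only.

Choose $(R,\mathbf T,\mathbf X)$ at random, giving probability $\alpha_r(T)\gamma_r(x)/M$ to each triple $(r,T,x)$ with $k(T,x)=0$. The pair $(\mathbf T,\mathbf X)$ is then uniform on $M$ values, so
$$H(\mathbf T,\mathbf X)=n(b+q-1). \tag{4}$$

Fix $j$ and let $W_j=(R,\mathbf X_{<j},\mathbf T_{>j})$. For every triple $z=(r,x_{<j},T_{>j})$, every $t\subseteq C$ and every $c\in C$, put
$$a_z(t)=\sum_{T_{<j}}\alpha_r(T_{<j},t,T_{>j}),\qquad g_z(c)=\sum_{x_{>j}}\gamma_r(x_{<j},c,x_{>j}).$$
The first sum is restricted by $x_i\in T_i$ for all $i<j$, and the second by $x_i\in T_i$ for all $i>j$. When $c\in t$,
$$\Pr(W_j=z,\ \mathbf T_j=t,\ \mathbf X_j=c)=a_z(t)g_z(c)/M.$$
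The hypotheses on $G$ give
$$\frac1M\sum_{z,t}\sum_{c\in t}a_z(t)g_z(c)=1,\qquad \frac1M\sum_{z,t}\sum_{c\notin t}a_z(t)g_z(c)\le q^{-3}. \tag{5}$$

Extend $g_z$ additively to subsets of $C$, and consider the non-empty set
$$U_z=\{c\in C:g_z(c)\ge g_z(C)/q^2\}.$$
If $U_z\not\subseteq t$, then $g_z(t)\le g_z(C)\le q^2g_z(C\setminus t)$. Moreover, $g_z(C\setminus U_z)\le g_z(C)/q$ for every $z$. By (5), these two facts give
$$\Pr(U_{W_j}\not\subseteq\mathbf T_j)\le\frac1q,\qquad \Pr(\mathbf X_j\notin U_{W_j})\le\frac{1+q^{-3}}q\le\frac2q .$$

Let $u_j=\mathbb E|U_{W_j}|$. Apply (2) to $\mathbf X_j$ with the set $U_{W_j}$, and to $\mathbf T_j$ with the family of its supersets. Since $2b\le q$ and the logarithm is concave,
$$H(\mathbf X_j\mid W_j)\le2+\log u_j,\qquad H(\mathbf T_j\mid W_j)\le q+2-u_j.$$

Let $u$ be the average of the $u_j$. Use the chain rule in increasing order of $j$ for $\mathbf X$, and in decreasing order for $\mathbf T$. In both cases the $j$-th condition determines $W_j$. Hence
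$$H(\mathbf X\mid\mathbf T,R)\le n(2+\log u),\qquad H(\mathbf T\mid\mathbf X,R)\le n(q+2-u).$$

If $u\le b$, combine the first inequality with $H(\mathbf T\mid R)\le nq$. If $u>b$, combine the second with $H(\mathbf X\mid R)\le nb$. In either case,
$$H(\mathbf T,\mathbf X\mid R)\le n(q+2+\log b).$$
Together with (4), this gives
$$\log s\ge H(R)\ge H(\mathbf T,\mathbf X)-H(\mathbf T,\mathbf X\mid R)\ge n(b-3-\log b).\qquad∎$$

### 5.3 Constraints that imply all the inequalities

Call a solution $e$ *unlabelled* if $Z^\circ(e)=1$ and $L_\xi^\circ(e)=0$ for all $\xi\in I\cup J$.

**Proposition 5.2.** Let $\mathcal H$ be a finite set of valid constraints, in arbitrary atoms. Suppose that $f_T(e)\ge-N^{-3}$ for every $T$ and every unlabelled solution $e$ of $\mathcal H$. Then
$$|\mathcal H|+1\ \ge\ \Big(\frac N{8v}\Big)^n=2^{\,N-O(N\log\log N/\log N)}.$$

*Proof.* For $x=(x_1,\dots,x_n)$ with $x_j\subseteq\Omega_j$, let $e_x$ be the valuation obtained by putting all the mass on $\{w_0\}\cup x_1\cup\dots\cup x_n$. It is an unlabelled solution.

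Put $\eta=N^{-3}$. Apply (1) to $f_T+\eta$ and the system that defines the unlabelled solutions, and evaluate the resulting identity at $e_x$. The terms coming from equations vanish. By (3), with $k=k(T,x)$,
$$\frac{(k-1)(k-2)}2+\eta=\alpha_0(T)+\sum_{(h\ge0)\in\mathcal H}\alpha_h(T)\,h(e_x).$$
All factors on the right are non-negative.

Divide by $1+\eta$, and identify the power set of each block with a fixed set of size $N$. Lemma 5.1 applies with $b=v$ and $s=|\mathcal H|+1$. The asymptotic form follows from $N-5v\le nv\le N$. ∎

**Remark 2.** The lemma also bounds the size of ordinary linear programs. Suppose that a polyhedron defined by $s$ inequalities, and any equations, projects onto the set of vectors $(Pl(A))_{|A|\le2b}$, where $Pl$ ranges over the plausibility functions on $\Omega$. Take $\Lambda=\emptyset$ and $\lfloor(N-1)/b\rfloor$ blocks of size $b$. Each $f_T$ is then an affine function of these plausibilities. Evaluating (1) at a preimage of each $e_x$ gives
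$$s+1\ge(2^b/8b)^{\lfloor(N-1)/b\rfloor}.$$
So for each $\varepsilon>0$, plausibilities of sets of a suitable bounded size already need $(2-\varepsilon)^N$ inequalities when $N$ is large.

## 6. A theorem with no cheap proof

### 6.1 The formula

There are too many inequalities $f_T\ge0$ to list in a short formula. We let the masses of the labels select one of them. For $\iota\in I$, put $S_\iota=2N^2\cdot L_\iota$, and define
$$\mathcal F_1=\bigoplus_{\iota\in I}\big((S_\iota\,\&\,S_\iota)\wedge Y_\iota\big),$$
$$\mathcal F_2=Z\oplus\bigoplus_{\iota\kappa\in J}\big((S_\iota\oplus S_\iota)\wedge(S_\kappa\oplus S_\kappa)\wedge Y_{\iota\kappa}\big),$$
$$\mathcal A_v=(\mathcal F_1\to_L\mathcal F_2)^{2N^5}.$$
This is a B-formula of FB(MEL, Ł), and it can be written out in time $N^{O(1)}$.

**Lemma 6.1.** The formula $\mathcal A_v$ is valid.

*Proof.* Given $m$, choose $T$ so that $I_T=\{\iota:e_m(S_\iota)>1/2\}$. For $\iota\notin I_T$, the formula $S_\iota\,\&\,S_\iota$ has value 0. For $\iota\in I_T$, the formula $S_\iota\oplus S_\iota$ has value 1. Since $f_T(e_m)\ge0$,
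$$e_m(\mathcal F_1)\le\min\Big(1,\sum_{I_T}e_m(Y_\iota)\Big)\le\min\Big(1,\ e_m(Z)+\sum_{J_T}e_m(Y_{\iota\kappa})\Big)\le e_m(\mathcal F_2).\qquad∎$$

### 6.2 The lower bound

A proof may use MEL formulas that mention the labels, so its axioms can link the selectors $S_\iota$ to the other atoms. The next argument shows that this does not help. By convexity, any unlabelled solution can be mixed with a true belief function that sets the selectors as we please.

**Proposition 6.2.** Let $\Delta$ be a finite set of probabilistic axioms such that every valuation satisfying $\Delta$ gives $\mathcal A_v$ a positive value. Then
$$11|\Delta|\ge(N/8v)^n-N^{O(1)}.$$

*Proof.* Let $\mathcal H$ consist of:

- the constraints given by Lemma 4.4;
- the bounds 0 and 1 for the atoms of $\mathcal A_v$;
- the constraints $\langle A,D\rangle^\circ\ge0$ for all subformulas $\langle A,D\rangle$ of $\mathcal A_v$.

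These are at most $11|\Delta|+N^{O(1)}$ valid constraints. On the relevant atoms, every solution is a valuation satisfying $\Delta$, so it gives $\mathcal A_v$ a positive value. By induction, it also gives each subformula $\langle A,D\rangle$ the value of its linear form.

Let $e$ be an unlabelled solution, and fix $T$. Let $m$ put mass $N^{-2}$ on $E_\iota$ for each $\iota\in I_T$, and the remaining mass on $E_*$. This is possible because $|I|\le N^2$. Under $e_m$, the formula $Z$ and all the $Y_\xi$ have value 0. Put
$$\theta=\frac1{2N^2},\qquad e'=\theta e+(1-\theta)e_m.$$
Then $e'$ is a solution of $\mathcal H$, with $e'(Z)=\theta$ and $e'(Y_\xi)=\theta e(Y_\xi)$ for all $\xi\in I\cup J$.

For $\iota\in I_T$ we have $e'(L_\iota)=(1-\theta)N^{-2}\ge\theta$, so $e'(S_\iota)=1$. For $\iota\notin I_T$ we have $e'(S_\iota)=0$. Since $\theta|I|\le1$, the sum in $\mathcal F_1$ is not truncated. Therefore
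$$e'(\mathcal F_1)=\theta\sum_{I_T}e(Y_\iota),\qquad e'(\mathcal F_2)\le\theta\Big(1+\sum_{J_T}e(Y_{\iota\kappa})\Big),$$
and hence $e'(\mathcal F_1\to_L\mathcal F_2)\le1+\theta f_T(e)$.

On the other hand, $e'(\mathcal A_v)>0$ means that $e'(\mathcal F_1\to_L\mathcal F_2)>1-1/(2N^5)$. It follows that $f_T(e)>-N^{-3}$. As $e$ and $T$ were arbitrary, Proposition 5.2 applies. ∎

Now consider a proof of $\overline r\to_L\mathcal A_v$ with $r>0$, and let $\Delta$ be its set of probabilistic axioms. By soundness of RPL, every valuation satisfying $\Delta$ gives $\mathcal A_v$ a value of at least $r$. For a proof of $\mathcal A_v$ itself, that value is 1. Together with Lemma 6.1 and Proposition 4.3, this establishes our main result.

**Theorem 6.3 (Cost of proofs in FB).** The B-formulas $\mathcal A_v$ have length $N^{O(1)}$, where $N=2^v$, and have proofs in FB(MEL, Ł) of cost $2^{N+O(\log N)}$. For large $v$, every proof of $\mathcal A_v$ in FB(MEL, Ł) has cost at least
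$$2^{\,N-O(N\log\log N/\log N)}. \tag{6}$$
The same bound holds for every proof of $\overline r\to_L\mathcal A_v$ in FB(MEL, RPL), uniformly in the rational $r\in(0,1]$.

In Pavelka's terms, $\mathcal A_v$ has truth degree 1, while its provability degree is 0 if only proofs of cost below (6) are admitted.

## 7. Reasoning in other calculi

### 7.1 Richer two-layer logics

**Proposition 7.1.** The bound (6) for proofs of $\mathcal A_v$ remains true after either of the following changes.

1. The outer logic is extended by further truth-functional connectives, such as a product, with axioms and rules that are sound for valuations.
2. MEL is replaced by S5, so that (FP0)–(FP3) range over S5 formulas.

Suppose instead that we may use, at unit cost, every axiom or rule instance that is sound for mass assignments and involves at most $k\ge1$ atoms. Then (6) holds after division by $O(k2^k)$. In particular, the cost is still $2^{N-o(N)}$ when $k=o(N)$.

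Here a rule instance is *sound* for a class of valuations if each member of the class that satisfies its premises satisfies its conclusion.

*Proof.* Change 1 is covered by Proposition 6.2, which does not mention the outer calculus.

For change 2, S5 formulas are evaluated at pairs $(w,E)$ with $w\in E$. Choose $w_E\in E$ for each non-empty $E$. If $\Phi$ is a variable or starts with $\Box$, choose a MEL formula $\Phi^*$ such that
$$E\models\Phi^*\iff(w_E,E)\models\Phi,$$
taking $(\Box\varphi)^*=\Box\varphi$ for propositional $\varphi$. Extend $*$ by letting it commute with the Boolean connectives. It maps theorems of S5 to theorems of MEL, and hence probabilistic axioms to probabilistic axioms. It fixes $\mathcal A_v$, so it translates proofs of $\mathcal A_v$ without increasing their cost.

For the last assertion, replace each new instance by the $O(k2^k)$ axioms that Lemma 4.2 provides for its atoms. A valuation satisfying all the resulting axioms satisfies every P-formula in the proof, by induction on the lines. Proposition 6.2 applies again. ∎

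### 7.2 Reasoning with linear inequalities

In the calculi of Fagin et al. (1990), a line is a Boolean combination of linear inequalities between atoms, and atoms are not nested. The logical axioms and modus ponens are sound for all real assignments. The other axioms, which we call *proper*, are valid linear equations or inequalities. We admit every valid linear equation or inequality in the atoms $P\Phi$ as a proper axiom, whatever its length. This includes all of Shafer's total monotonicity inequalities.

Let $\mathcal C_v$ be the implication with hypotheses
$$L_\iota^\circ\le Y^\circ_\iota\qquad(\iota\in I),$$
$$L^\circ_\iota=0\ \text{ or }\ L^\circ_\kappa=0\ \text{ or }\ Y^\circ_{\iota\kappa}\le L^\circ_{\iota\kappa}\qquad(\iota\kappa\in J),$$
and conclusion
$$\sum_IL^\circ_\iota\le Z^\circ+\sum_JL^\circ_{\iota\kappa}.$$
It has length $N^{O(1)}$ and mentions only belief degrees.

**Theorem 7.2.** The formula $\mathcal C_v$ holds for all belief functions. For large $v$, the number of proper axioms in any proof of it in such a calculus is at least (6).

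*Proof.* Suppose that $e_m$ satisfies the hypotheses. Choose $T$ with $I_T=\{\iota:L^\circ_\iota(e_m)>0\}$. Under $e_m$,
$$\sum_IL^\circ_\iota\le\sum_{I_T}Y^\circ_\iota\le Z^\circ+\sum_{J_T}Y^\circ_{\iota\kappa}\le Z^\circ+\sum_JL^\circ_{\iota\kappa}.$$
This proves the first assertion.

Given a proof, let $\mathcal H$ consist of its proper axioms and the $N^{O(1)}$ constraints $0\le Y_\xi^\circ\le1$. Every solution of $\mathcal H$ satisfies $\mathcal C_v$.

Let $e$ be an unlabelled solution, fix $T$, and put $\theta=N^{-4}$. Let $m$ put mass $\theta Y^\circ_\xi(e)/(1-\theta)$ on $E_\xi$ for each $\xi\in I_T\cup J_T$, and the remaining mass on $E_*$. This is possible because $|I|+|J|\le N^4-2$.

At the solution $e'=\theta e+(1-\theta)e_m$, we have $Z^\circ(e')=\theta$ and $Y^\circ_\xi(e')=\theta Y^\circ_\xi(e)$. Moreover, $L^\circ_\xi(e')$ equals $\theta Y^\circ_\xi(e)$ for $\xi\in I_T\cup J_T$, and equals 0 otherwise. Thus $e'$ satisfies the hypotheses of $\mathcal C_v$, and the conclusion reads $\theta f_T(e)\ge0$. Apply Proposition 5.2. ∎

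### 7.3 Reasoning about probabilities

Remark 1 shows that probability logic is cheap in terms of the number of interpretations. In terms of the number of variables, it inherits our lower bound.

**Corollary 7.3.** For large $N=2^v$, there are valid formulas of probability logic, in $N-1$ variables and of length $N^{O(1)}$, whose proofs need at least (6) probabilistic or proper axioms. This holds both for (FP0)–(FP3) over classical logic and for the calculus of linear inequalities.

*Proof.* Take a variable $p_w$ for each $w\ne w_0$. In $\mathcal A_v$ or $\mathcal C_v$, replace each atom $B\bigwedge_{w\in D}\neg\sigma_w$ by $P\bigwedge_{w\in D}\neg p_w$. No such $D$ contains $w_0$. Truth assignments to the $p_w$ correspond to focal sets containing $w_0$, so the new formula is valid.

Substitute $\Diamond\sigma_w$ for $p_w$ throughout a proof of the new formula. This gives a proof in the corresponding calculus over MEL. The atoms of its conclusion differ from the original atoms only by equivalence in MEL. So $N^{O(1)}$ further axioms yield $\mathcal A_v$ or $\mathcal C_v$, and Theorem 6.3 or 7.2 applies. ∎

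## 8. Conclusions

For theorems of polynomial length, the completeness argument for FB(MEL, Ł) can be reduced to polynomially many axioms per possible focal set. In the worst case, at most a further factor $2^{o(N)}$ can be saved. The following table collects the results for theorems about belief degrees of length at most $N^c$, where $c$ is a sufficiently large constant.

| Calculus | Worst-case number of axioms charged |
|---|---|
| FB(MEL, Ł) and FB(MEL, RPL) | $2^{(1\pm o(1))N}$ |
| The same probabilistic axioms over S5 | $2^{(1\pm o(1))N}$ |
| Linear inequalities, with every valid one as an axiom | at least $2^{(1-o(1))N}$ |
| FB(MEL, Ł) specialized to probabilities or necessities | $N^{O(1)}$ |

Two limitations suggest further work. First, our upper bounds concern cost, and say nothing about the length of the Łukasiewicz part of a proof. Second, the lower bound uses the fact that the axioms of a proof hold on a convex set of valuations with a small description. It does not cover calculi in which statements about belief degrees may occur inside events, or rules with fresh variables that preserve only validity. We leave open whether such devices can give a natural belief function calculus with much shorter proofs.
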